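# THE PROBABILITY THAT A HERMITE SERIES DENSITY ESTIMATE IS NON-NEGATIVE

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Given a random sample $X_1,\dots,X_n$ from a density $f$ on the line, Schwartz [16] proposed the estimate
$$\hat f_n(x)=\sum_{j=0}^{q}\hat a_{j}\varphi_j(x),\qquad \hat a_{j}=n^{-1}\sum_{i=1}^n\varphi_j(X_i),$$
where the $\varphi_j$ are the orthonormal Hermite functions and $q=q(n)$ is non-random. He remarked that this estimate may or may not become negative. We ask how likely each outcome is, and study
$$p_n=P\{\hat f_n(x)\ge 0\text{ for all real }x\}.$$

If $q$ is odd, $\hat f_n$ is almost surely $e^{-x^2/2}$ times a polynomial of odd degree, so $p_n=0$. If $f$ has all its moments and $q$ grows like a power of $n$, we show that $p_n\to0$.

The answer is different for smooth positive densities with tails $c_\pm|x|^{-\alpha}$ (condition (T) below), such as those of Cauchy and Student. Put $q_n^*=n^{3/(3\alpha-2)}$ if $\alpha>7/3$, and $q_n^*=(n/\log n)^{2/(\alpha+1)}$ if $1<\alpha\le7/3$. For even $q\to\infty$ with $q\le n$ we prove the following.

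| Range of $q$ | Limit of $p_n$ |
|---|---|
| $q\ll n^{1/\alpha}$ | $1$ |
| $q\sim\text{const}\cdot n^{1/\alpha}$ | the normal measure of an explicit convex set |
| $n^{1/\alpha}\ll q\ll q_n^*$ | $1/4$ |
| $q\gg q_n^*$ | $0$ |

For $\alpha>7/3$ the fall from $1/4$ to $0$ is gradual and is described by the Airy function. For $\alpha\le7/3$ it is a jump, whose position we find exactly.

The value of $q$ that minimizes the mean integrated square error (MISE) lies in the second row. With this $q$, the limit of $p_n$ depends only on $c_+/c_-$. For all densities satisfying (T) with $c_+=c_-$ it is one and the same number, about $0.907$.

Section 2 collects the analytic lemmas, and Section 3 contains the theorems. Earlier work is discussed in Section 4.

**2. Preliminaries and notation.** Put $\rho_j=(2j+1)^{1/2}$ and $R=(2q+2)^{1/2}$. Limits are taken with $q\to\infty$. The letters $C,c$ denote positive constants that may depend on $f$. Let
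$$K(x,y)=\sum_{j\le q}\varphi_j(x)\varphi_j(y),\qquad a_j=\int f\varphi_j,\qquad f_q=E\hat f_n=\sum_{j\le q}a_j\varphi_j .$$
The classical relations [18]
$$\varphi_j''=(x^2-\rho_j^2)\varphi_j,\qquad \sqrt2\,x\varphi_j=\sqrt j\,\varphi_{j-1}+\sqrt{j+1}\,\varphi_{j+1},\qquad \sqrt2\,\varphi_j'=\sqrt j\,\varphi_{j-1}-\sqrt{j+1}\,\varphi_{j+1}\tag{2.1}$$
give, by telescoping,
$$K(x,y)=\frac R2\,\frac{\varphi_{q+1}(x)\varphi_q(y)-\varphi_q(x)\varphi_{q+1}(y)}{x-y},\tag{2.2}$$
$$(\partial_x+\partial_y)K(x,y)=-\tfrac12R\{\varphi_{q+1}(x)\varphi_q(y)+\varphi_q(x)\varphi_{q+1}(y)\}.\tag{2.3}$$

We use four known asymptotic results. With $W_j(x)=|\rho_j^2-x^2|+\rho_j^{2/3}$, we have for all $j$ and $x$ (see [1])
$$|\varphi_j(x)|\le C\,W_j(x)^{-1/4}\exp\{-c\rho_j^{1/2}(|x|-\rho_j)_+^{3/2}\}.\tag{2.4}$$
Uniformly for bounded $x$, and for bounded $s$, respectively ([18], Section 8.22),
$$(\pi\rho_j/2)^{1/2}\varphi_j(x)=\cos(\rho_jx-j\pi/2)+o(1),\tag{2.5}$$
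$$R^{1/6}\varphi_j\big(R+(2R)^{-1/3}s\big)\to2^{1/3}\mathrm{Ai}(s),\qquad j=q,\ q+1.\tag{2.6}$$
Finally, put $\omega=\omega(x)=(R^2-x^2)^{1/2}$ and $k_x(y)=\pi K(x,y)/\omega$. For each $\eta>0$, uniformly for $|x|\le(1-\eta)R$ and bounded $t$ (see [14]),
$$k_x(x+t/\omega)\to(\sin t)/t.\tag{2.7}$$

By (2.4), $\int|\varphi_j|\le C\rho_j^{1/2}$. Taylor's formula on an interval of length $cW_j^{-1/2}$, with (2.1) and (2.4), gives $|\varphi_j'|\le CW_j^{1/4}$ for $|x|\le\rho_j$. By (2.3), $K(x,x)=R\int_x^\infty\varphi_q\varphi_{q+1}$. Hence (2.4), (2.1) and the Schwarz inequality give, for all $x$ and $y$,
$$|K(x,y)|\le CR,\qquad |\partial_xK(x,y)|\le CR^2,\qquad \int(\partial_xK(x,y))^2dy\le CR^3,\tag{2.8}$$
and also
$$\int K(x,y)^2dy=K(x,x)\le C(\eta^{1/2}R+R^{1/3})\quad\text{if } |x|\ge(1-\eta)R.\tag{2.9}$$

Let $A(s)=\int_s^\infty\mathrm{Ai}$. Then $A(-\infty)=1$. By Sturm's comparison theorem the arches of Ai decrease in area from right to left, so $A>0$. Thus $\inf_{s\le 0}A(s)>0$, and
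$$\kappa=\inf\{A(s)/|\mathrm{Ai}(s)|:\mathrm{Ai}(s)<0\}$$
is finite and positive. Define also
$$\Lambda(\theta)=\int_{-\infty}^\infty\Big(e^{-\theta(\sin t)/t}-1+\theta\frac{\sin t}t\Big)dt,\qquad \Lambda^*(y)=\sup_\theta\{\theta y-\Lambda(\theta)\},\qquad I=\Lambda^*(\pi).$$
The function $\Lambda$ is finite and smooth. It grows faster than linearly in both directions, because $(\sin t)/t$ takes both signs. So $\Lambda^*$ is finite and continuous, and $I>0$. Numerically $\kappa\approx2.4$ and $I\approx2.18$. No numerical value is used in the proofs.

Except in Theorem 1, we assume the following.

**(T)** *The density $f$ is positive and infinitely differentiable. For some $\alpha>1$ and $c_+,c_->0$, $|x|^\alpha f(x)\to c_\pm$ as $x\to\pm\infty$, and $|f^{(k)}(x)|\le C_k(1+|x|)^{-\alpha-k}$ for every $k$.*

This covers Student densities with any location and scale, their finite mixtures, and the Pearson type IV densities.

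LEMMA 1. *Let $\rho=\rho_j$. Suppose $|g^{(k)}|\le B_k$ for all $k$, and $|g^{(k)}(y)|\le M\rho^{-k}$ for $|y|\ge\rho/4$ and $0\le k\le4$. Then for every $N$,*
$$\int g\varphi_j=\rho^{-1/2}\{g(\rho)+(-1)^jg(-\rho)+O(M\rho^{-2})\}+O(\rho^{-N}),$$
*with constants depending only on $N$ and the $B_k$.*

PROOF. Let $\chi$ be smooth, equal to 1 on $[-\frac14,\frac14]$, and supported in $[-\frac12,\frac12]$. For $h$ supported in $[-\rho/2,\rho/2]$, (2.1) gives $\int h\varphi_j=\int\{h/(y^2-\rho^2)\}''\varphi_j$. Each use of this identity gains a factor $\rho^{-2}$. So $g(y)\chi(y/\rho)$ contributes $O(\rho^{-N})$.

The rest of $g$ is $G(y/\rho)$, where $G$ and its first four derivatives are $O(M)$. Write $G(t)=b_0+b_1t+(t^2-1)H(t)$. Here $H$ is a second divided difference of $G$, so $H,H',H''$ are $O(M)$. By (2.1), the term containing $H$ contributes
$$\rho^{-4}\int H''(y/\rho)\varphi_j(y)\,dy=O(M\rho^{-7/2}).$$
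For even $j$, Stirling's formula gives $\int\varphi_j=(2\pi)^{1/2}|\varphi_j(0)|=2\rho^{-1/2}(1+O(\rho^{-2}))$. For odd $j$, (2.1) then gives $\int y\varphi_j=2\rho^{1/2}(1+O(\rho^{-2}))$. Since $b_0\pm b_1=g(\pm\rho)$, the lemma follows. ∎

Taking $g=f$, we obtain
$$a_j=\rho_j^{-\alpha-1/2}\{c_++(-1)^jc_-+o(1)\}.\tag{2.10}$$

LEMMA 2. *Let $q$ be even and $s=(2R)^{1/3}(|x|-R)$. Then $f_q(x)=f(x)\{A(s)+o(1)\}$ uniformly for $|x|\le R$. In particular, $f_q/f\to1$ uniformly for $|x|\le(1-\eta)R$.*

PROOF. Put $S(x)=\int K(x,y)dy$ and $g_x(y)=(f(y)-f(x))/(y-x)$. By (2.2),
$$f_q(x)-f(x)S(x)=\tfrac12R\Big\{\varphi_q(x)\int g_x\varphi_{q+1}-\varphi_{q+1}(x)\int g_x\varphi_q\Big\}.$$
Lemma 1 applies to $g_x$ with $M=Cf(x)/R$. To check this, use Leibniz's rule when $|y-x|\ge R/10$, and use $g_x(y)=\int_0^1f'(x+t(y-x))dt$ otherwise. By (2.4), the right side is therefore $O(R^{-2/3}f(x))$.

The function $S$ is even. Integrating (2.3) in $y$ gives
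$$S(x)=\tfrac12R\Big(\int\varphi_q\Big)\int_x^\infty\varphi_{q+1}=(1+o(1))R^{1/2}\int_x^\infty\varphi_{q+1}.$$
By (2.4) and (2.6), $S(x)-A(s)\to0$ uniformly for $-L\le s\le0$, for each $L\ge1$. Let $x_L>0$ correspond to $s=-L$, and let $0\le x\le x_L$. Write $\varphi_{q+1}=\varphi_{q+1}''/(y^2-\rho_{q+1}^2)$ and integrate by parts. The bound on $\varphi_{q+1}'$ gives
$$\Big|\int_x^{x_L}\varphi_{q+1}\Big|\le CW_{q+1}(x_L)^{-3/4}\le CR^{-1/2}L^{-3/4}.$$
Since $A(-\infty)=1$, letting $L\to\infty$ completes the proof. ∎

LEMMA 3. *Let $|x|\le(1-\eta)R$ and $R^{-1}\le d\le1$. Then $|K(x,y)|\le C_\eta/d$ for $|y-x|\ge d$, and*
$$\int_{|y-x|\ge d}K^2f\,dy\le C_\eta\Big\{\frac{f(x)}d+\frac1{(1+|x|)^{2}}\Big\},\qquad \int K^2f\,dy\le C_\eta\Big\{Rf(x)+\frac1{(1+|x|)^{2}}\Big\}.\tag{2.11}$$
*If $\alpha\le7/3$, then $(1+|x|)^{-2}\le CR^{1/3}f(x)$, and for each real $\theta$, uniformly in $x$,*
$$\int_V(e^{-\theta k_x}-1+\theta k_x)f\,dy=\frac{f(x)}{\omega(x)}\{\Lambda(\theta)+o(1)\}.\tag{2.12}$$
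*Here $V$ is either the whole line or $(x-d,x+d)$ with $Rd\to\infty$.*

PROOF. By (2.2) and (2.4), $|K|\le C_\eta/|x-y|$ if $|y|\le(1-\eta/2)R$. For other $y$, $|K|\le C_\eta R^{-1/2}(|\varphi_q(y)|+|\varphi_{q+1}(y)|)$. This gives the pointwise bound, and also $\int_{|y-x|\ge d}K^2dy\le C_\eta/d$.

If $1+|y|\ge(1+|x|)/2$, then $f(y)\le Cf(x)$. Otherwise $|K|\le C_\eta/(1+|x|)$. This proves the first part of (2.11). The second follows on taking $d=1/R$ and using (2.8).

The bound on $(1+|x|)^{-2}$ is immediate from (T). In (2.12), use (2.7) and $|f'|\le Cf$ on the set $|y-x|\le L/\omega$. Since $k_x$ is bounded, the integrand elsewhere lies between $0$ and $C_{\eta,\theta}k_x^2f$. By (2.11) it contributes $O(L^{-1}+R^{-2/3})f(x)/\omega$. Let $L\to\infty$. ∎

LEMMA 4. *For $x\ge R$ define $z\in(0,1]$ by $x=R(z+z^{-1})/2$. Then $\varphi_j(x)>0$ for $j\le q+1$. The ratios $w_k=\varphi_{q-k}(x)/\varphi_q(x)$, $0\le k\le q$, are non-increasing in $k$, and $w_k\le z^k\exp(-k^2/2R^2)$. Uniformly for $x\ge R$, $z\varphi_{q+1}(x)/\varphi_q(x)\to1$ and $w_k-z^k\to0$ for each fixed $k$.*

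PROOF. Put $t_0=0$, $t_j=\varphi_{j-1}(x)/(z\varphi_j(x))$ and $\beta_j=\{j/(q+1)\}^{1/2}$. The recurrence in (2.1) reads
$$t_{j+1}=\beta_{j+1}/\{1+z^2(1-\beta_jt_j)\}.$$
By induction, $0<t_j\le\beta_j\le1$ for $1\le j\le q+1$. Since $w_k=z^kt_q\cdots t_{q-k+1}$, the first assertions follow.

Also $t_{j+1}\ge\beta_{j+1}/(2-\beta_jt_j)$, and the $l$th iterate of $t\mapsto1/(2-t)$ at $0$ is $l/(l+1)$. Hence $\liminf\inf_xt_{q+1-k}\ge l/(l+1)$ for all fixed $k$ and $l$. So $t_{q+1-k}\to1$ uniformly. ∎

**3. The limiting probability.** We first show that non-negativity requires the sample to reach the neighbourhood of $R$.

THEOREM 1. *Let $f$ be any density, let $0<\epsilon<1$, and let $q/\log n\to\infty$. Then*
$$P\{\hat f_n\ge0\text{ everywhere, and }\max_iX_i\le(1-\epsilon)R\}\to0.$$
*In particular, $p_n\to0$ if, for some $b>0$, $E|X_1|^b<\infty$ and $q\ge cn^{2/b}$.*

PROOF. Suppose the event occurs, and put $y_0=(1-\epsilon)R$. By Sturm's comparison theorem, $\varphi_q$ has at least $c_\epsilon q$ zeros in $[(1-\epsilon/2)R,R]$. At these zeros $\varphi_{q+1}$ alternates in sign, and (2.2) gives
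$$\hat f_n(x)=\tfrac12R\,\varphi_{q+1}(x)G(x),\qquad G(x)=n^{-1}\sum_i\varphi_q(X_i)/(x-X_i).$$
So $G$ vanishes somewhere in each closed interval between consecutive zeros. It therefore has distinct zeros $t_1,\dots,t_L$ in $[(1-\epsilon/2)R,R]$, with $L\ge c'_\epsilon q$.

The function $r(y)=\prod_l(y_0-y)/(t_l-y)$ equals $1$ plus a linear combination of the functions $(t_l-y)^{-1}$. Hence
$$\hat a_q=n^{-1}\sum_i\varphi_q(X_i)r(X_i).$$
For $-2R\le y\le y_0$ we have $0\le r(y)\le(1-\epsilon/6)^L$. For $y<-2R$ we have $0\le r(y)\le1$ and, by (2.4), $|\varphi_q(y)|\le Ce^{-cq}$. Thus $|\hat a_q|\le Ce^{-c''_\epsilon q}$.

Given $X_2,\dots,X_n$, this inequality confines $(\pi\rho_q/2)^{1/2}\varphi_q(X_1)$ to an interval of length $O(nR^{1/2}e^{-c''_\epsilon q})=o(1)$. By (2.5) and the Riemann–Lebesgue lemma, that variable converges in law to the cosine of a uniform angle. The limit law is continuous, so the probability tends to zero.

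The last assertion follows from $\max_i|X_i|=o_P(n^{1/b})$. ∎

Now assume (T), and let $q$ be even. Define
$$u=(\pi n)^{1/2}R^{-\alpha},\qquad v=uR^{2/3},\qquad m=nR^{-\alpha-1},\qquad \sigma=(\pi nR)^{-1/2}.$$
These satisfy
$$\sigma u=R^{-\alpha-1/2},\qquad \sigma v=R^{1/6-\alpha},\qquad \pi m=u^2R^{\alpha-1}=v^2R^{\alpha-7/3}.\tag{3.1}$$
Write $\nu(g)=n^{-1}\sum g(X_i)-\int gf$ and $J=[-R/2,R/2]$. The error $N=\hat f_n-f_q$ is the sum of
$$N_0(x)=\nu(K(x,\cdot)1_J)\quad\text{and}\quad N_1(x)=\nu(K(x,\cdot)1_{J^c}).$$

Put
$$Z_1=\nu(\varphi_q1_J)/\sigma,\qquad Z_2=-\nu(\varphi_{q+1}1_J)/\sigma,\qquad \zeta_\pm=(Z_1\pm Z_2)/\sqrt2.$$
The variables $(\pi R)^{1/2}\varphi_j(X_1)1_J(X_1)$, $j=q,q+1$, are uniformly bounded by (2.4). By (2.5) and the Riemann–Lebesgue lemma, their means tend to zero and their covariance matrix tends to the identity. Hence $(Z_1,Z_2)$ and $(\zeta_+,\zeta_-)$ are each asymptotically standard bivariate normal.

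For $|x|\ge3R/4$, insert $(x-y)^{-1}=x^{-1}\sum_{k\ge0}(y/x)^k$ in (2.2). For $j=q,q+1$,
$$E\sup_{|x|\ge 3R/4}\Big|\sigma^{-1}\sum_{k\ge1}x^{-k}\nu(y^k\varphi_j1_J)\Big|\le C\sum_{k\ge1}\Big\{\int_J\Big(\frac{4y}{3R}\Big)^{2k}f(y)\,dy\Big\}^{1/2}\to0,$$
because the $k$th term tends to zero and is at most $(2/3)^k$. So, uniformly for $|x|\ge3R/4$,
$$N_0(x)=\frac{R\sigma}{2x}\big[\varphi_{q+1}(x)\{Z_1+o_P(1)\}+\varphi_q(x)\{Z_2+o_P(1)\}\big].\tag{3.2}$$
Replacing each $X_i$ by $-X_i$ interchanges $c_+$ with $c_-$ and changes the sign of $Z_2$. It therefore suffices to compute for $x\ge0$.

For $b_+,b_-\ge0$, let $\Gamma(b_+,b_-)$ be the closed convex set of points $(y_1,y_2)$ such that
$$\frac{b_+}{1-z}+\frac{b_-}{1+z}+\frac{y_1+zy_2}{1+z^2}\ge0\quad\text{for all }-1<z<1.\tag{3.3}$$
Let $\Pi(b_+,b_-)$ be its standard normal measure. Then $\Pi<1$. The set $\Gamma(0,0)$ is the quadrant $y_1\ge|y_2|$, so $\Pi(0,0)=1/4$. Let $\Phi$ be the standard normal distribution function, and put
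$$\tau=\frac{2\,\alpha^{\alpha/2}}{(\alpha+1)^{(\alpha+1)/2}\,I\,\min(c_+,c_-)}.$$

THEOREM 2. *Assume (T), and let $q\to\infty$ through even values with $q\le n$.*

(i) *If $u\to u_0\in(0,\infty)$, then $p_n\to\Pi(c_+u_0,c_-u_0)$. If $u\to\infty$, then $p_n\to1$.*

(ii) *If $\alpha>7/3$, $u\to0$ and $v\to v_0\in[0,\infty]$, then*
$$p_n\to\{\Phi(2^{1/6}\kappa c_+v_0)-\tfrac12\}\,\{\Phi(2^{1/6}\kappa c_-v_0)-\tfrac12\}.$$

(iii) *If $\alpha\le7/3$ and $u\to0$, then $p_n\to1/4$ when $\liminf m/\log R>\tau$, and $p_n\to0$ when $\limsup m/\log R<\tau$.*

*In (i), in (ii) with $v_0=\infty$, and in the first case of (iii), $\hat f_n>0$ on $[-R,R]$ with probability tending to one.*

PROOF. Passing to subsequences, we may suppose that $u$, $v$ and $m/\log R$ have limits $u_0,v_0,\tau_0\in[0,\infty]$.

*Step 1. The region $|x|\ge R$.* Suppose $m\to\infty$, and let $\mathcal E$ be the event that $\hat f_n\ge0$ for $|x|\ge R$. We show that $P(\mathcal E)\to1$ if $u_0=\infty$, and that otherwise
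$$P\big(\mathcal E\ \triangle\ \{(Z_1,Z_2)\in\Gamma(c_+u_0,c_-u_0)\}\big)\to0.\tag{3.4}$$

For $x\ge R$ use the notation of Lemma 4. Put $D=\sum w_k\ge1$ and $D'=\sum(-1)^kw_k\in[0,1]$. The terms of $f_q/\varphi_q=\sum w_ka_{q-k}$ with $k>R^{3/2}$ total $O(qe^{-R/2})$. So (2.10) and (3.1) give
$$f_q/\varphi_q=\sigma u\{c_+D+c_-D'+o(D)\}.$$

Next, $N_1/\varphi_q=\sum w_k\xi_k$, where $\xi_k=\nu(\varphi_{q-k}1_{J^c})$. Let $\bar\xi_l$ be the average of $\xi_0,\dots,\xi_l$. Since the $w_k$ are non-increasing, summation by parts gives $|N_1/\varphi_q|\le D\max_l|\bar\xi_l|$.

By orthonormality, $E(\sum b_k\xi_k)^2\le\varsigma^2\sum b_k^2$ for all real $b_k$, with $\varsigma^2=CR^{-\alpha}/n$. Hence $\bar\xi_l$ has root mean square at most $\varsigma(l+1)^{-1/2}$, and $\bar\xi_l-\bar\xi_{l-1}$ has root mean square at most $2\varsigma/(l+1)$. Therefore
$$E\max_l\bar\xi_l^2\le E\xi_0^2+\sum_{l\ge1}E|\bar\xi_l-\bar\xi_{l-1}|\,|\bar\xi_l+\bar\xi_{l-1}|\le C\varsigma^2\le C(\sigma u)^2/m.$$
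Combining these bounds with (3.2) and Lemma 4 gives, uniformly for $x\ge R$,
$$\frac{\hat f_n(x)}{\sigma\varphi_q(x)}=u\{(c_++o_P(1))D+c_-D'\}+\frac{Z_1+zZ_2}{1+z^2}+o_P(1).\tag{3.5}$$
This settles the case $u_0=\infty$.

Let $u_0<\infty$, and write $\Gamma=\Gamma(c_+u_0,c_-u_0)$. Its boundary is a null set. By Skorokhod's representation, we may argue as though the $o_P(1)$ terms tend to zero and $(Z_1,Z_2)$ tends to a point $y$ off that boundary. Consider any sequence of points $x\ge R$ along which $z\to z_0$.

If $z_0<1$, Lemma 4 gives $D\to(1-z_0)^{-1}$ and $D'\to(1+z_0)^{-1}$. So (3.5) tends to the left side of (3.3) at $z_0$, with $b_\pm=c_\pm u_0$. If $z_0=1$, then $D\to\infty$. In that case (3.5) tends to $+\infty$ when $u_0>0$, and has lower limit at least $(y_1+y_2)/2$ when $u_0=0$. By reflection, the points $x\le-R$ supply the negative values of $z$ in (3.3).

If $y$ is interior to $\Gamma$, all these limits are positive, so $\mathcal E$ eventually holds. If $y\notin\Gamma$, then (3.3) fails at some $z\ne0$, so $\mathcal E$ eventually fails. This proves (3.4).

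*Step 2. The region $|x|\le R$.* Suppose $v_0>0$, and that either $\tau_0=\infty$, or $\alpha\le7/3$ and $\tau_0>\tau$. We show that for each $\epsilon>0$ there is an $\eta<\min(\epsilon,\frac14)$ such that, with probability tending to one,
$$|N_1(x)|\le\epsilon R^{-\alpha}\ \text{ for }(1-\eta)R\le|x|\le R,\qquad \hat f_n(x)>0\ \text{ for }|x|\le(1-\eta)R.\tag{3.6}$$

We use Bernstein's inequality,
$$P\{|\nu(g)|>t\}\le2\exp\Big\{-\frac{cnt^2}{\int g^2f+t\sup|g|}\Big\}.$$
Call a grid of mesh $R^{-\alpha-3}$ in $[-R,R]$ the fine grid. It has $O(R^{\alpha+4})$ points. By (2.8), $N$ and $N_1$ vary by $o(R^{-\alpha})$ between neighbouring points, so it suffices to bound them on this grid.

For $(1-\eta)R\le|x|\le R$ and large $q$, (2.9) gives $|K(x,y)|\le C\eta^{1/4}R$ and $\int_{J^c}K^2f\le C\eta^{1/2}R^{1-\alpha}$. Hence, for $\epsilon\le1$,
$$P\{|N_1(x)|>\epsilon R^{-\alpha}/2\}\le2\exp(-c\epsilon^2\eta^{-1/4}m).$$
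For $|x|\le\eta R$, apply (2.11) with its constant for the range $|x|\le R/2$. This gives
$$P\{|N(x)|>f(x)/2\}\le2\exp\{-c\min(\eta^{-\alpha}m,\ v^2R^{2/3})\}.$$
For small $\eta$, both bounds are $O(R^{-\alpha-5})$. Fix such an $\eta$. By Lemma 2, only the range $\eta R\le|x|\le(1-\eta)R$ remains.

If $\tau_0=\infty$, (2.11) gives the bound $2\exp\{-c_\eta\min(m,v^2R^{2/3})\}$ on this range, which is enough.

Let $\alpha\le7/3$ and $\tau<\tau_0<\infty$. Put $\lambda(x)=nf(x)/\omega(x)$. Uniformly on the range in question,
$$\lambda(\pm tR)\sim\frac{mc_\pm}{t^\alpha(1-t^2)^{1/2}}.$$
The denominator has maximum $\alpha^{\alpha/2}(\alpha+1)^{-(\alpha+1)/2}$, attained at $t_*=\{\alpha/(\alpha+1)\}^{1/2}$. Hence
$$I\lambda(x)\ge(2\tau_0/\tau+o(1))\log R.\tag{3.7}$$
We have $\log Ee^{-\theta n\nu(k_x)}\le n\int(e^{-\theta k_x}-1+\theta k_x)f$. So for $\theta>0$, (2.12) and Markov's inequality give
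$$P\{N(x)\le-(1-2\delta)f(x)\}\le\exp\big[-\lambda(x)\{(1-2\delta)\pi\theta-\Lambda(\theta)-o(1)\}\big].$$
By (3.7), we can fix $\theta$, $\delta>0$ and $0<\gamma<1/3$ so that this is at most $R^{-2-2\gamma}$. With probability tending to one, therefore, $N>-(1-2\delta)f$ at all points of a coarse grid of mesh $R^{-1-\gamma}$ in the range.

Let $x$ be a point of the fine grid, $x'$ the nearest coarse point, and $g=K(x,\cdot)-K(x',\cdot)$. By (2.8), $|g|\le CR^{1-\gamma}$ and $\int g^2\le CR^{1-2\gamma}$. For $|y|\le\eta R/2$ we have $|g(y)|\le C_\eta/R$. Thus
$$\int g^2f\le C_\eta(R^{1-\alpha-2\gamma}+R^{-2})\le C_\eta R^{1-\alpha-\gamma},$$
and
$$P\{|N(x)-N(x')|>\delta f(x)\}\le2\exp(-c_{\eta,\delta}R^\gamma m).$$
So, with probability tending to one, $N\ge-(1-\delta+o(1))f$ throughout the range. With Lemma 2, this proves (3.6).

*Step 3. The edge.* Let $s$ be as in Lemma 2. By (2.4), $R^{1/6}\varphi_q(x)$ and $R^{1/6}\varphi_{q+1}(x)$ are $O((1+|s|)^{-1/4})$ for $3R/4\le x\le R$, and $\mathrm{Ai}(s)$ obeys the same bound. So (2.6) and (3.2) give, uniformly in that range,
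$$N_0(\pm x)=\sigma R^{-1/6}\{2^{-1/6}\zeta_\pm\mathrm{Ai}(s)+o_P(1)\}.\tag{3.8}$$
Under the hypotheses of Step 2, it follows from (3.1), (3.6) and Lemma 2 that, with probability tending to one,
$$\big|R^\alpha\hat f_n(\pm x)-c_\pm A(s)-2^{-1/6}v^{-1}\zeta_\pm\mathrm{Ai}(s)\big|\le C\epsilon\quad\text{for }(1-\eta)R\le x\le R.\tag{3.9}$$

By (3.1), the hypotheses of Steps 1 and 2 hold in (i), in (ii) with $v_0>0$, and in the first case of (iii). In all of these $v_0=\infty$, except in (ii) with $v_0$ finite.

If $v_0=\infty$, take $\epsilon$ small compared with $\inf_{s\le0}A(s)$. Then (3.6) and (3.9) show that $\hat f_n>0$ on $[-R,R]$ with probability tending to one. Step 1 now gives the stated limits.

Consider (ii) with $0<v_0<\infty$. By Step 1, $\mathcal E$ is asymptotically the event $\{\zeta_+>0,\ \zeta_->0\}$. For $\zeta>0$, the quantity
$$\inf_{s\le0}\{c_\pm A(s)+2^{-1/6}v_0^{-1}\zeta\,\mathrm{Ai}(s)\}$$
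is positive if $\zeta<2^{1/6}\kappa c_\pm v_0$, and negative if $\zeta>2^{1/6}\kappa c_\pm v_0$. Since $\epsilon$ in (3.9) is arbitrary,
$$p_n-P\{0<\zeta_\pm<2^{1/6}\kappa c_\pm v_0\text{ for both signs}\}\to0.$$
This gives the product in (ii).

*Step 4. Case (ii) with $v_0=0$.* Fix $s\le0$ and take the corresponding $x>0$. Then $f_q(x)=O(R^{-\alpha})=o(\sigma R^{-1/6})$. Also
$$\operatorname{Var}N_1(x)\le CR^{1-\alpha}/n\le CR^{7/3-\alpha}(\sigma R^{-1/6})^2.$$
Since $\alpha>7/3$, (3.8) gives
$$\hat f_n(x)/(\sigma R^{-1/6})=2^{-1/6}\zeta_+\mathrm{Ai}(s)+o_P(1).$$
Taking two values of $s$ at which Ai has opposite signs shows that $p_n\to0$.

*Step 5. Case (iii) with $\tau_0<\tau$.* We may suppose $c_+\le c_-$. We first find $\eta>0$, $0<\gamma<1/3$, $h\in\{1,2\}$ and intervals $T\subset[0,(1-\eta)R]$ such that
$$\min T\to\infty,\qquad |T|\ge cR^{h-1},\qquad c\log R\le I\lambda(x)\le(h-3\gamma)\log R\ \text{ on }T.\tag{3.10}$$

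If $\tau_0>0$, then $I\lambda(t_*R)\sim(2\tau_0/\tau)\log R$. Take $h=2$ and $T=[t_*R,(t_*+c)R]$, with $c$ and $\gamma$ small.

If $\tau_0=0$, choose $x_0\in(0,R/2)$ with $Inf(x_0)/R=\frac12\log R$. This is possible because $n\ge q$ and $m=o(\log R)$. The same two facts give $x_0\to\infty$ and $x_0=o(R)$. Take $h=1$, $\gamma=1/7$ and $T=[x_0,x_0+1]$.

Put $d=R^{\gamma-1}$. Choose at least $cR^{h-\gamma}$ disjoint intervals $V_l=(x_l-d,x_l+d)$ in $T$. By Lemma 3 and Bernstein's inequality,
$$P\{|\nu(K(x_l,\cdot)1_{V_l^c})|>\delta f(x_l)\}\le2\exp\{-c_\delta R^\gamma\lambda(x_l)\}.$$
So, with probability tending to one, none of these events occurs. By Lemma 2, it remains to show that, with probability tending to one, some $l$ satisfies
$$Y_l:=n\nu(k_{x_l}1_{V_l})<-(1+2\delta)\pi\lambda(x_l),\tag{3.11}$$
for then $\hat f_n(x_l)\le(-\delta+o(1))f(x_l)<0$.

The total variation distance between the binomial $(n,p)$ and Poisson $(np)$ laws is at most $p$ [2]. Since $\int_Tf\to0$, we may replace the sample points in $T$ by a Poisson process of intensity $nf$. The $Y_l$ are then independent. By (2.12), for every real $\theta$ and uniformly in $l$,
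$$\log Ee^{-\theta Y_l}=\lambda(x_l)\{\Lambda(\theta)+o(1)\}.$$
As $\Lambda$ is finite and differentiable, the Gärtner–Ellis theorem ([8], Theorem 2.3.6) applies along every sequence of indices $l$. It shows that (3.11) has probability at least
$$\exp[-\lambda(x_l)\{\Lambda^*((1+3\delta)\pi)+o(1)\}],$$
uniformly in $l$. For small $\delta$, (3.10) and the continuity of $\Lambda^*$ make this at least $R^{-h+2\gamma}$. The probability that (3.11) fails for every $l$ is therefore at most $\exp(-cR^\gamma)$. ∎

COMMENT. Under (T), for $q\to\infty$ with $q\le n$, we have $p_n\to1$ if and only if $q$ is eventually even and $q=o(n^{1/\alpha})$. For the necessity, take a subsequence on which $u$ is bounded. Apply (3.4) if $m\to\infty$, and Step 4 or Step 5 if $m$ is bounded.

We turn to the truncation point that is best in the sense of MISE.

THEOREM 3. *Assume (T), and let $q=q(n)$ minimize $E\int(\hat f_n-f)^2$ over all non-negative integers. Put $c_0=(c_+^2+c_-^2)^{1/2}$. Then $q$ is even for all large $n$, $q\sim\frac12(\pi c_0^2n)^{1/\alpha}$, and*
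$$p_n\to\Pi(c_+/c_0,\ c_-/c_0).$$
*In particular, if $c_+=c_-$, then*
$$p_n\to\int_{-\infty}^\infty\Phi\Big(\min_{|z|<1}\Big\{\sqrt2\,\frac{1+z^2}{1-z^2}+zy\Big\}\Big)\,d\Phi(y)\approx0.907.$$

PROOF. The calculation made for $Z_1$, together with $\int_{|y|>\rho_j/2}\varphi_j^2f\le C\rho_j^{-\alpha}$, gives $\operatorname{Var}\varphi_j(X_1)\sim1/(\pi\rho_j)$. With (2.10), as $q\to\infty$ and uniformly in $n$,
$$E\int(\hat f_n-f)^2=\sum_{j>q}a_j^2+\frac1n\sum_{j\le q}\operatorname{Var}\varphi_j(X_1)\sim\frac{c_0^2R^{1-2\alpha}}{2\alpha-1}+\frac R{\pi n}.\tag{3.12}$$
The minimizing $q$ tends to infinity, because the minimum tends to zero and infinitely many $a_j$ are non-zero.

The right side of (3.12) is $n^{-1+1/(2\alpha)}$ times a continuous function of $u$ alone. This function tends to infinity at $0$ and at $\infty$, and has its only minimum at $u=1/c_0$. Hence $u\to1/c_0$.

A minimizer satisfies $a_q^2\ge n^{-1}\operatorname{Var}\varphi_q(X_1)$. For odd $q$, (2.10) would turn this into $(c_+-c_-)^2/c_0^2\ge1-o(1)$, which is false. So $q$ is eventually even, and Theorem 2(i) applies. The last formula follows on multiplying (3.3) by $1+z^2$ and conditioning on $y_2$. ∎

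**4. Discussion.** The rates of Schwartz [16] were improved by Walter [19] and by Greblicki and Pawlak [12]. Liebscher [15] proved asymptotic normality. Belomestny, Comte and Genon-Catalot [4] showed, under a moment condition, that the integrated variance is $O(q^{1/2}/n)$. The asymptotics of Hermite coefficients were studied by Boyd [5]. We claim little novelty for (2.10) and (3.12). Such results do not decide the sign of the estimate, since $\hat f_n$ must be compared with zero at points where it is exponentially small.

Negative values are a recognized defect of the method (see, for example, [17]), and the usual response is to correct the estimate [10], [11], [13]. Barton and Dennis [3] found the coefficients for which a Gram–Charlier curve of low, fixed degree is non-negative. For polynomials with independent, identically distributed, centred coefficients having all moments, the probability of no real zero decays like a power of the even degree [7]. We know of no earlier determination of $\lim p_n$ for growing $q$.

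The contrast with [7] comes from dependence among the coefficients. To first order, the errors in the leading coefficients $\hat a_q,\hat a_{q-1},\dots$ are generated by only two normal variables, which is the content of (3.2). On the plateau, each tail of the estimate takes the sign of one of the asymptotically independent variables $\zeta_+,\zeta_-$. This accounts for the value $1/4$. The logarithmic threshold in Theorem 2(iii) is of the type discovered by Erdős and Rényi [9] and developed for empirical increments by Deheuvels and Mason [6]. The use of many short independent blocks in Step 5 comes from that line of work.

Schwartz took $q$ of order $n^{1/r}$, with an integer $r\ge2$. Under (T), his hypothesis holds exactly when $r<\alpha-\frac12$. For even $q$ of this order, Theorem 2 gives the limit $1/4$ if $\alpha-\frac23<r<\alpha-\frac12$, and the limit $0$ if $r<\alpha-\frac23$. For a Student density with an integer number of degrees of freedom, his choice therefore becomes negative with probability tending to one. The MISE-optimal choice is non-negative about nine times in ten, in the limit.

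By (3.12) and the Comment, under (T) the estimate can be made non-negative with probability tending to one while its MISE attains any rate slower than the optimal $n^{-1+1/(2\alpha)}$. It cannot do so at the optimal rate itself. For $\alpha>5/2$, these rates include some that are faster than the $n^{-4/5}$ of a fixed non-negative kernel.

Three cases are left open. When $\alpha\le7/3$ and $m/\log R\to\tau$ exactly, Step 1 gives only $\limsup p_n\le1/4$. For light tails with $q=O(\log n)$, Theorem 1 gives no information. We have also not treated a value of $q$ chosen from the data.
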